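\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\pfend}{\hspace*{\fill}$\nabla$\medskip}

\title{Decentralized Multivariable MRAC for Minimum-Phase Plants:\\
Exact Tracking and the Local Information It Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial-state feedback model reference adaptive control (MRAC), one scalar measurement can drive the control law of an $M$-output plant, but the adaptive law still reads all $M$ tracking errors and the filters read all $M$ inputs. This paper removes both requirements. Each actuator has its own controller, which measures one output and possibly a local partial-state signal, receives some of the references, and exchanges no measurement, input or estimate with the others. The plant is linear, square and minimum phase, with a known bound on its order and a relative degree compatible with the reference model. Its couplings may be arbitrarily strong. We prove that Lipschitz controllers of this kind can track all bounded references if and only if each ideal input is a proper rational function of the local data. Whenever this condition holds, one plant-independent adaptive scheme converges almost surely to a stabilizing controller that matches the reference model exactly, even under bounded disturbances and sensor noise of unknown size. The tracking error tends to zero when they do. The scheme uses a vanishing dither, a common clock and a random sequence agreed in advance, independent of the references, disturbances and noise. For noise-free plants, a deterministic version gives exponential tracking. The condition always holds when the references are shared, so one measured scalar per actuator then suffices. No transient bounds are claimed.
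\end{abstract}

\section{Introduction}

Model reference adaptive control (MRAC) makes the output of an unknown plant converge to the output of a chosen model, for every bounded reference input. For square minimum-phase plants, the theory is well developed under state feedback and under output feedback \cite{tao}. Song and Tao \cite{st} joined these two designs by partial-state feedback and asked how few feedback signals are needed to track $M$ outputs. They showed that the control law can be built on a single scalar measurement. This count covers only the control law. Their adaptive law reads all $M$ tracking errors and their filters read all $M$ inputs, so every actuator still depends on information from the whole plant.

\medskip
\textbf{Open problems.} We ask the same question for each actuator, counting every signal that its controller uses.

\smallskip
\noindent\textbf{Problem 1. Decentralized multivariable MRAC.} Give each actuator its own controller, called a \emph{station}. It measures one output and exchanges no measurement, input or estimate with the other stations.
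\begin{itemize}
\item Can the stations achieve exact asymptotic tracking for every square minimum-phase plant, whatever its couplings?
\item Can they learn the exact matching parameters under persistent disturbances and sensor noise?
\end{itemize}

\noindent\textbf{Problem 2. Minimal-information MRAC.} Let each station receive only some of the references, and allow it a local partial-state signal.
\begin{itemize}
\item Which references must a station receive?
\item When can a partial-state signal replace a reference?
\end{itemize}

The difficulty lies in the word ``exact''. Stabilizing gains form an open set, so a countable search can find them. Matching parameters form a set of measure zero and have to be learned. A station's own error is a poor guide for this. The error may be caused entirely by other stations, while the station's own mistakes may appear only in outputs that it does not see.

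Our solution uses internal models as measuring devices. Every station runs an oscillator bank driven by its own error. As long as the signals are bounded, \emph{all} errors then vanish on average at the oscillator frequencies. At these frequencies each station knows the whole output vector without measuring it, and so can identify its own row of the inverse plant.

\medskip
\textbf{Research background.} Ioannou \cite{ioannou} obtained bounded decentralized tracking errors under weak interconnections, and Gavel and \v{S}iljak \cite{gavel} allowed strong interconnections under structural conditions. Wu and Fu \cite{wufu} obtained arbitrarily small errors by a design related to variable structure control. Exact tracking was achieved by Narendra and Oleng' \cite{no} and by Mirkin and Gutman \cite{mg}, who give each station the reference signals of the others; see also \cite{pj}. These are the closest results. They concern networks of subsystems, each suitable for MRAC on its own, with interconnections that are matched or otherwise restricted. Other decentralized schemes switch among finitely many known models \cite{ad}, or stabilize by high gain under dominance conditions on the input matrix \cite{sun}. To our knowledge, no earlier scheme tracks arbitrary references exactly for general multivariable minimum-phase plants, and the information needed for doing so has not been characterized.

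Several tools that we use are classical: decentralized stabilization \cite{wd,cm}, decentralized internal models \cite{davison}, switching through a dense list of gains \cite{martensson,fb}, diminishing excitation \cite{cg}, and random test signals that reject arbitrary bounded noise \cite{granichin}. The forms that we need are proved below.

\medskip
Throughout, the plant is square and minimum phase, its order has a known bound, and its relative degree is compatible with the reference model. The contributions are:
\begin{itemize}
\item a local matching condition that is necessary and sufficient for decentralized tracking by Lipschitz controllers, which may be nonlinear and time-varying (Theorem \ref{thm:iff});
\item an adaptive scheme that, under this condition, converges almost surely to a stabilizing and exactly matching controller despite bounded disturbances and noise, using a common clock and a pre-agreed random dither that is independent of the exogenous signals (Theorem \ref{thm:main});
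\item a deterministic scheme, with a common clock, that gives exponential tracking for noise-free plants (Theorem \ref{thm:det}); and
\item for diagonal reference models, the exact set of references that a station needs and, when the interactor is diagonal, the number of generic sensors that can replace them (Section \ref{sec:min}).
\end{itemize}
These are solvability results. The controllers have high order and their transients can be very large.

Section \ref{sec:problem} states the problems. Section \ref{sec:design} develops the nominal and adaptive designs. Section \ref{sec:iff} proves that the matching condition is necessary, Section \ref{sec:min} derives the minimal information patterns, and Section \ref{sec:ex} gives examples.

\section{Motivations and Problem Statement}\label{sec:problem}

\subsection{Review of Centralized Multivariable MRAC}

\textbf{Plant description.} Consider
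\begin{equation}\label{plant}
\dot x=Ax+Bu+d,\qquad y=Cx,\qquad u(t),\,y(t)\in\R^M,
\end{equation}
with transfer matrix $G(s)=C(sI-A)^{-1}B$ and disturbance $d$. The matrices are unknown, and $\dim x\le n$ for a known $n$. The reference output and the tracking error are
\[
y_m=W_m(s)[r],\qquad e=y-y_m .
\]
Here $W_m$ is a given stable, strictly proper $M\times M$ matrix of McMillan degree $n_m$, and $W_m(s)[r]$ is its zero-state response to $r$. All exogenous signals are piecewise continuous, right-continuous and bounded, with unknown bounds.

\medskip
\textbf{Plant assumptions.}
\begin{description}
\item[(A1)] $R(s)=\begin{bmatrix}sI-A&-B\\ C&0\end{bmatrix}$ is nonsingular for ${\rm Re}\,s\ge0$.
\item[(A2)] $G^{-1}(s)W_m(s)$ is proper.
\end{description}
Assumption (A1) says that the plant is stabilizable and detectable and that $G$ has full rank and stable zeros, as in \cite{st}. Assumption (A2) holds for the usual choice of $W_m$, the inverse of a modified interactor of $G$. It also holds for $W_m=(s+1)^{-n}I$ and every plant satisfying (A1), because the cofactors of $R(s)$ have degree at most $n$. Define
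\begin{equation}\label{XF}
\begin{bmatrix}X(s)\\F(s)\end{bmatrix}=R^{-1}(s)\begin{bmatrix}0\\W_m(s)\end{bmatrix}.
\end{equation}
Then $F=G^{-1}W_m$ is stable and proper, and $X=(sI-A)^{-1}BF$ is stable and strictly proper. The signals $X(s)[r]$ and $F(s)[r]$ are the \emph{ideal} state and input, for which $y=y_m$.

\medskip
\textbf{The centralized design.} The control law of \cite{st} is a linear combination of $r$, a partial-state signal $y_0=C_0x$, and filtered versions of $y_0$ and $u$. Its coefficients are updated from the full vector $e$, using the signs of the leading principal minors of the high-frequency gain matrix. We keep this filter structure but make all its signals local. Nothing will be assumed about these minors.

\subsection{Decentralized MRAC with Partial-State Feedback}

Station $i\in\{1,\dots,M\}$ sets the scalar input $u_i$ and measures
\[
w_i=H_ix+v_i,\qquad H_i=\begin{bmatrix}C_i\\C_{0i}\end{bmatrix}.
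\]
Here $C_i$ is row $i$ of $C$, the unknown matrix $C_{0i}$ has $n_{0i}\ge0$ rows, and $v_i$ is sensor noise. Thus the station measures $y_i$ and, if $n_{0i}>0$, a partial-state signal. It also receives the references $r_j$ for $j$ in a set $\mathcal N_i$ containing $i$. We collect them as $E_ir$, where $E_i$ is a selection matrix. We require $(W_m)_{ij}=0$ for $j\notin\mathcal N_i$, so that the station can compute its own target $y_{mi}$.

Along an ideal trajectory, the data $(w_i,E_ir)$ of station $i$ equal $Z_i(s)[r]$, where
\[
Z_i(s)=\begin{bmatrix}H_iX(s)\\E_i\end{bmatrix}.
\]
Let $F_i$ be row $i$ of $F$. The \emph{local matching condition} is:
\begin{description}
\item[(A3)] for each $i$ there is a proper rational row $Q_i(s)$ with $F_i(s)=Q_i(s)Z_i(s)$.
\end{description}
The row $Q_i$ is unknown and need not be stable. If every station receives every reference, (A3) holds with $Q_i=[\,0,\ F_i\,]$.

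\medskip
\textbf{Control objective.} For Problem 1, we seek stations that depend only on $n$, $M$, $W_m$, the numbers $n_{0i}$ and the sets $\mathcal N_i$, keep the closed loop bounded, and give $e(t)\to0$ when $d$ and $v$ vanish. For Problem 2, we determine when any decentralized controller can achieve such tracking.

\section{Decentralized MRAC Designs Using Partial-State Feedback}\label{sec:design}

Assumptions (A1)--(A3) hold throughout this section.

\subsection{Nominal Decentralized Control}

\subsubsection{Controller Structure}

Set $m=M(n+n_m)$ and $L=m+1$. The stations work with a modified reference $\bar r=r+p$ and with auxiliary inputs $\kappa_i$. The signals $p$ and $\kappa_i$ are zero in the nominal design and are specified in Section \ref{sec:dither}.

\medskip
\textbf{Local regressor.} With $\Lambda(s)=(s+1)^m$ and $A_0(s)=[1,s,\dots,s^{m-1}]^\T$, let
\[
z_i=\begin{bmatrix}w_i\\E_i\bar r\end{bmatrix},\qquad
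\omega_{1i}=\frac{A_0(s)}{\Lambda(s)}[u_i],\qquad
\omega_{2i}=\frac{A_0(s)\otimes I}{\Lambda(s)}[z_i],\qquad
\omega_i=\begin{bmatrix}\omega_{1i}\\\omega_{2i}\\z_i\end{bmatrix}.
\]
The vectors $\omega_{1i}$ and $\omega_{2i}$ are the states of these filters, and their initial values may be arbitrary. The ideal transfer matrix from $r$ to $\omega_i$ is
\[
\Omega_i=\begin{bmatrix}A_0F_i/\Lambda\\ (A_0\otimes Z_i)/\Lambda\\ Z_i\end{bmatrix}.
\]

\textbf{Local internal model.} Let $\lambda_l=2\pi l\sqrt{-1}$ for $l=1,\dots,L$. Choose a real controllable single-input pair $(S,g)$ of order $2L$ such that $S$ has the eigenvalues $\pm\lambda_l$. Choose $g_0$ so that $S-gg_0^\T$ is Hurwitz. Let $\bar e_i$ be the first entry of $w_i$ minus entry $i$ of $W_m(s)[\bar r]$, and set
\begin{equation}\label{im}
\dot\eta_i=S\eta_i+g\bar e_i,\qquad \varepsilon_i=\bar e_i+g_0^\T\eta_i .
\end{equation}

\textbf{Local control law.} Station $i$ applies
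\begin{equation}\label{ctrl}
u_i=\theta_i^\T\omega_i+\nu_i,\qquad
\begin{bmatrix}\nu_i\\\dot\xi_i\end{bmatrix}=K_i\begin{bmatrix}\varepsilon_i\\\xi_i\end{bmatrix}+\kappa_i,\qquad \xi_i(t)\in\R^q .
\end{equation}
The vector $\theta_i$ is responsible for matching, and the square matrix $K_i$ for stability. We take $q=2^{N_0}N_0$, where $N_0$ is $n$ plus the total dimension of all $\omega_{1i},\omega_{2i},\eta_i$.

Let $x_c$ collect $x$ and all $\omega_{1i},\omega_{2i},\eta_i,\xi_i$. For constant $\theta=(\theta_i)$ and $K=(K_i)$, let $\mathcal A(\theta,K)$ be the closed-loop state matrix. Let $\mathcal B$ be the input matrix of $\kappa=(\kappa_i)$.

\subsubsection{Plant-Model Output Matching}

\begin{lemma}\label{lem:match}
For each $i$, the matching equation
\begin{equation}\label{match}
F_i(s)=\theta_i^\T\Omega_i(s)
\end{equation}
has a real solution $\theta_i$. A real vector solves \eqref{match} if and only if it satisfies \eqref{match} at $s=\lambda_1,\dots,\lambda_L$.
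\end{lemma}

\pf Let $\Delta(s)$ be the product of $\det R(s)$ and the pole polynomial of $W_m$. It is Hurwitz, and $\Delta$, $\Delta F_i$, $\Delta Z_i$ are polynomial of degree at most $n+n_m$.

Let $\varrho\le M$ be the rank of $Z_i$. Choose $\varrho$ independent columns of $\Delta Z_i$. Among the $\varrho\times\varrho$ minors in these columns, choose a nonzero one, $a_0(s)$, of largest degree. By Cramer's rule, every row of $Z_i$ is a combination of the $\varrho$ rows of this minor with proper coefficients. By (A3), so is $F_i$. Again by Cramer's rule, the coefficients for $F_i$ have the common denominator $a_0$, and $\deg a_0\le m$. After multiplying by a constant and a power of $s$, we get
\[
a(s)F_i(s)=b(s)Z_i(s),\qquad a\text{ monic},\quad \deg a=m,\quad \deg b\le m .
\]
Hence $F_i=\frac{\Lambda-a}{\Lambda}F_i+\frac b\Lambda Z_i$, which has the form \eqref{match}.

For real $\theta_i$, the row $\Lambda\Delta\,(F_i-\theta_i^\T\Omega_i)$ is a real polynomial of degree at most $2m$. If it vanishes at every $\lambda_l$, it has $2m+2$ roots and is zero. \pfend

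We denote by $\theta_i^*$ the solution of \eqref{match} of least norm. The next lemma follows the argument of Wang and Davison \cite{wd} and keeps track of the order. The \emph{zero polynomial} of a square system is the determinant of its system matrix, formed as in (A1).

\begin{lemma}\label{lem:wd}
A strictly proper square system of order $N$ with a Hurwitz zero polynomial can be stabilized by single-input single-output compensators, one from each output $i$ to input $i$, of total order at most $2^NN$.
\end{lemma}

\pf Call an eigenvalue unstable if its real part is nonnegative. Let $(\mathsf A,\mathsf B,\mathsf C)$ have at least one unstable eigenvalue, and suppose that no unstable eigenvalue is a root of its zero polynomial. We add local feedback, keeping an external input in each channel. The new system will have the same property, fewer unstable eigenvalues, and at most twice the order. At most $N$ such steps prove the lemma.

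The polynomial $\chi(s,\gamma)=\det(sI-\mathsf A-\mathsf B\,\diag(\gamma)\mathsf C)$ is affine in each $\gamma_i$. Its coefficient of $\gamma_1\cdots\gamma_M$ is the zero polynomial, up to sign. So, for an unstable eigenvalue $\mu$, there are arbitrarily small real $\gamma$ with $\chi(\mu,\gamma)\ne0$. Switch on these gains one at a time. For some $i$, the number $\mu$ is an eigenvalue with $\gamma_1,\dots,\gamma_{i-1}$ switched on, but not after $\gamma_i$ is added.

Keep only $\gamma_1,\dots,\gamma_{i-1}$, and let $g_{ii}(s)$ be the resulting transfer function of channel $i$. Adding $\gamma_i$ would multiply the characteristic polynomial by $1-\gamma_ig_{ii}(s)$, so $\mu$ is a pole of $g_{ii}$. Static feedback leaves the zero polynomial unchanged. For small $\gamma$, the number of unstable eigenvalues has not grown, and they still avoid its roots.

Now close channel $i$ with an observer-based compensator that stabilizes a minimal realization of $g_{ii}$. This removes at least one unstable eigenvalue and creates none. The remaining ones are hidden from channel $i$ and do not depend on the compensator. Perturb the compensator so that its poles avoid them. The zero polynomial is multiplied by the characteristic polynomial of the compensator, so the required property is kept. \pfend

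\begin{theorem}\label{thm:nom}
The pair $(\mathcal A(\theta,K),\mathcal B)$ is stabilizable for all $\theta,K$, and there is $K^*$ for which $\mathcal A(\theta^*,K^*)$ is Hurwitz. If $\theta=\theta^*$ and $d,v,p,\kappa$ are zero, then for every $K$ the zero-state solution $x_c^*$ is bounded and satisfies $y=y_m$, $\eta_i=0$, $\xi_i=0$.
\end{theorem}

\pf Set the exogenous signals to zero, and let $\Sigma$ be the system from $\nu$ to $\varepsilon$ with states $x,\omega_{1i},\omega_{2i},\eta_i$. It is strictly proper and has order at most $N_0$. The terms $\theta_i^\T\omega_i$ are a state feedback and do not change its zero polynomial. Without them, the filter states are unobservable, and \eqref{im} is in series with the plant. So the zero polynomial of $\Sigma$ is
\[
\pm\det R(s)\,\big(\det(sI-S+gg_0^\T)\big)^M
\]
times a power of $\Lambda(s)$, and it is Hurwitz. Lemma \ref{lem:wd} gives $K^*$, after padding each compensator with stable modes to order $q$.

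In particular $\Sigma$ is stabilizable. For $K=0$, the pair $(\mathcal A,\mathcal B)$ consists of $\Sigma$ and the directly actuated integrators $\xi_i$. A general $K$ is a feedback through $\mathcal B$, so the pair is always stabilizable.

Finally, by \eqref{XF} and \eqref{match}, the bounded signals $x=X[r]$, $u=F[r]$, $\omega_i=\Omega_i[r]$, $\eta_i=0$, $\xi_i=0$ satisfy all closed-loop equations and start from the zero state. \pfend

\subsection{Adaptive Decentralized Control}

\subsubsection{Dither and Local Estimation Model}\label{sec:dither}

Divide time into epochs $[T_k,T_{k+1})$, with $T_1=0$ and $T_{k+1}=T_k+k^{11}$. Divide epoch $k$ into $k^8$ blocks of length $k^3$. Let $\sigma(t)\in\{-1,1\}^M$ be constant on each block, with independent fair signs. The stations agree on $\sigma$ in advance and share the clock. On epoch $k$, the dither is
\[
p(t)=\frac2k\,\sigma(t)\sum_{l=1}^L\cos2\pi lt .
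\]
Station $i$ also draws a private vector $\kappa_i[k]\in\{-1,1\}^{q+1}$ of fair signs. It uses $\kappa_i(t)=\kappa_i[k]/k$ on $[T_k,T_k+1)$, and $\kappa_i(t)=0$ on the rest of the epoch.

For a column signal $f$, define the correlation
\[
\av f_{k,l}=k^{-10}\int_{T_k}^{T_{k+1}}f(t)\,\sigma^\T(t)\,e^{-\lambda_lt}\,dt .
\]
Station $i$ can compute $\av{u_i}_{k,l}$ and $\av{\omega_i}_{k,l}$. The next lemma is the key step. It shows that these local quantities reveal the \emph{ideal} transfer matrices, whatever inputs the stations apply.

\begin{lemma}\label{lem:virtual}
Fix the plant and the signals $r,d,v$. For almost every $\sigma$ there is a constant $c$ with the following property. For any locally integrable input $u$, if $b\ge1$ and $|x_c|\le b$ on epoch $k$, then for all $i$ and $l$,
\begin{equation}\label{virtual}
\big|\av{u_i}_{k,l}-F_i(\lambda_l)\big|+\big|\av{\omega_i}_{k,l}-\Omega_i(\lambda_l)\big|\le c\,b/k^2 .
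\end{equation}
\end{lemma}

\pf We omit the indices $k,l$. If $f$ is $r$, $d$ or $v$, each entry of $\av f$ is a sum of $k^8$ independent centered terms of size $O(k^{-7})$. Its variance is therefore $O(k^{-6})$. Since the blocks have integer length, $\av p$ is the average of $\sigma\sigma^\T$ over the blocks. So the entries of $\av p-I$ are centered, with variance at most $k^{-8}$. By Chebyshev's inequality, each of these entries exceeds $k^{-2}$ in modulus with probability $O(k^{-2})$. The Borel--Cantelli lemma gives, almost surely,
\[
\av d=O(k^{-2}),\qquad \av v=O(k^{-2}),\qquad \av{\bar r}=I+O(k^{-2}).
\]
These estimates do not involve $u$.

Write $\approx$ for equality up to $O(b/k^2)$. If $f$ is absolutely continuous and of size $O(b)$ on the epoch, integration by parts on each block gives $\av{\dot f}\approx\lambda_l\av f$. We apply this to the states of the reference model, the internal models, the plant and the filters, in turn.

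The reference model is stable and has a bounded state, so $\av{W_m[\bar r]}\approx W_m(\lambda_l)$. From \eqref{im},
\[
(\lambda_lI-S)\av{\eta_i}\approx g\av{\bar e_i}.
\]
Multiply by a left eigenvector of $S$ for $\lambda_l$. It does not annihilate $g$, by controllability. Hence $\av{\bar e_i}\approx0$ for \emph{every} $i$, that is, $C\av x\approx W_m(\lambda_l)$. Together with \eqref{plant}, this yields
\[
R(\lambda_l)\begin{bmatrix}\av x\\\av u\end{bmatrix}\approx\begin{bmatrix}0\\W_m(\lambda_l)\end{bmatrix}.
\]
By (A1) and \eqref{XF}, $\av x\approx X(\lambda_l)$ and $\av u\approx F(\lambda_l)$. Therefore $\av{z_i}\approx Z_i(\lambda_l)$, and the stable filter equations give $\av{\omega_i}\approx\Omega_i(\lambda_l)$. \pfend

\subsubsection{Adaptive Parameter Update Law}

\textbf{Matching parameters.} At the end of epoch $k$, station $i$ computes the real vector
\begin{equation}\label{ls}
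\hat\theta_i[k]=\arg\min_{\vartheta}\ \sum_{l=1}^L\big|\av{u_i}_{k,l}-\vartheta^\T\av{\omega_i}_{k,l}\big|^2+k^{-2}|\vartheta|^2 .
\end{equation}

\begin{lemma}\label{lem:est}
Under the conditions of Lemma \ref{lem:virtual}, $|\hat\theta_i[k]-\theta_i^*|\le c\,b/k$, with $c$ independent of $k$, $b$ and $u$.
\end{lemma}

\pf Separate real and imaginary parts, and write \eqref{match} at the points $\lambda_l$ as a real system $\Phi\vartheta=\psi$. By Lemma \ref{lem:match}, $\theta_i^*$ is its solution of least norm, so $\theta_i^*=\Phi^\T h$ for a fixed $h$. The data $\hat\Phi,\hat\psi$ in \eqref{ls} differ from $\Phi,\psi$ by $O(b/k^2)$. With $J=\hat\Phi^\T\hat\Phi+k^{-2}I$,
\[
\hat\theta_i[k]-\theta_i^*
=J^{-1}\hat\Phi^\T(\hat\psi-\hat\Phi\theta_i^*)-k^{-2}J^{-1}\hat\Phi^\T h-k^{-2}J^{-1}(\Phi-\hat\Phi)^\T h .
\]
Since $\|J^{-1}\hat\Phi^\T\|\le k/2$ and $\|J^{-1}\|\le k^2$, the three terms are $O(b/k)$, $O(1/k)$ and $O(b/k^2)$. \pfend

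\textbf{Stabilizing gains.} Station $i$ privately draws candidates $(\theta_i^\ell,K_i^\ell)$, $\ell=1,2,\dots$, with independent standard Gaussian entries. All random draws in the scheme are mutually independent. The station keeps an integer \emph{level} $\ell_i$, initially $1$. In epoch $k$ and at level $\ell$, it uses
\begin{equation}\label{gains}
K_i=K_i^\ell,\qquad
\theta_i=\begin{cases}\theta_i^\ell,&k\le(\ell!)^2,\\ \hat\theta_i[k-1],&k>(\ell!)^2.\end{cases}
\end{equation}
Write $\Gamma_i=(\theta_i,K_i)$ for its gains and $\phi_i=(\omega_i,\varepsilon_i,\xi_i)$ for the local signals that they multiply. Norms are Euclidean norms of all entries. The station increases $\ell_i$ by one, repeatedly if necessary, whenever the test
\begin{equation}\label{test}
|\phi_i(t)|<\ell_i!\qquad\text{and}\qquad|\Gamma_i(t)|\le\sqrt{\ell_i}
\end{equation}
fails. No station knows the level of another.

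\subsubsection{Stability and Tracking Properties}

\begin{theorem}\label{thm:main}
Let the plant have order at most $n$ and satisfy (A1)--(A3). Fix any initial state and any bounded $r,d,v$, independently of the random draws. With probability one, the controller \eqref{im}, \eqref{ctrl}, \eqref{ls}--\eqref{test} has the following properties.
\begin{itemize}
\item[(i)] The solution exists on $[0,\infty)$. The state $x_c$, the input $u$ and the gains are bounded, and the levels change finitely often.
\item[(ii)] $\theta(t)\to\theta^*$, and $K(t)$ is eventually a constant $K^\infty$. The limiting decentralized controller is internally stabilizing, and its closed-loop transfer matrix from $r$ to $y$ is $W_m(s)$.
\item[(iii)] If $G_\infty(s)$ is the stable transfer matrix from $(d,v)$ to $y$ under the limiting controller, then
\[
e(t)=G_\infty(s)[(d,v)](t)+O(t^{-1/12}).
\]
\end{itemize}
In particular, $e(t)\to0$ if $d(t)\to0$ and $v(t)\to0$.
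\end{theorem}

\pf Fix $\sigma$ for which Lemma \ref{lem:virtual} holds. Constants $c$ may depend on $\sigma$, the plant, the initial state and $r,d,v$. They do not depend on levels, epochs or the other random draws.

\smallskip
\emph{Step 1: the levels are bounded.} Let $\Gamma_i^*=(\theta_i^*,K_i^*)$, with $K^*$ from Theorem \ref{thm:nom}. The closed loop can be written as
\[
\dot x_c=\mathcal A(\theta^*,K^*)x_c+\mathcal B\delta+f,\qquad |\delta_i|\le|\Gamma_i-\Gamma_i^*|\,|\phi_i| ,
\]
where $f$ contains only exogenous signals and $|f|\le c$. Also, $\phi_i$ is a linear function of $x_c$ and the exogenous signals. Variation of constants gives
\begin{equation}\label{voc}
|x_c(t)|+\max_i|\phi_i(t)|\le c+c_0\sup_{\tau<t}\max_i|\Gamma_i(\tau)-\Gamma_i^*|\,|\phi_i(\tau)|,
\end{equation}
where $c_0>0$ depends only on the plant and $\Gamma^*$. Put $\epsilon=1/(4c_0)$. Almost surely, infinitely many $\ell$ satisfy
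\[
|(\theta_i^\ell,K_i^\ell)-\Gamma_i^*|\le\epsilon\quad\text{for all }i .
\]
We claim that no station passes such a level $\ell$, if $\ell$ is large enough.

Suppose that $T$ is the first time at which some station fails \eqref{test} at level $\ell$. Before $T$ there are at most $M\ell$ level changes, and between changes the system is linear on each epoch. So the solution exists on $[0,T]$, and all stations satisfy \eqref{test} on $[0,T)$. By \eqref{voc}, $|x_c|\le c\sqrt\ell\,\ell!$ on $[0,T]$. If $k>(\ell!)^2$ and $T_k\le T$, Lemma \ref{lem:est} gives
\[
|\hat\theta_i[k-1]-\theta_i^*|\le c\sqrt\ell/\ell!\le\epsilon
\]
for large $\ell$. By \eqref{gains}, a station at level $\ell$ therefore has $|\Gamma_i-\Gamma_i^*|\le2\epsilon$, up to and including time $T$.

Before $T$, a station at level $\ell$ thus contributes at most $2\epsilon\,\ell!$ to the supremum in \eqref{voc}. A station at a lower level may have entirely wrong gains. Its own test, however, limits its contribution to $c\sqrt\ell\,(\ell-1)!$. Hence
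\[
|\phi_i(T)|\le c+\tfrac12\,\ell!+c\,\ell!/\sqrt\ell<\ell!
\]
for large $\ell$. At level $\ell$ we also have $|\Gamma_i(T)|\le|\Gamma_i^*|+2\epsilon\le\sqrt\ell$. The test is passed at $T$, a contradiction.

The levels are therefore bounded, and \eqref{test} and \eqref{voc} prove (i).

\smallskip
\emph{Step 2: the parameters converge.} The levels are eventually constant, so $K(t)=K^\infty$ for large $t$. For large $k$, every station uses $\hat\theta_i[k-1]$. Since $x_c$ is bounded, Lemma \ref{lem:est} gives $|\theta(t)-\theta^*|=O(1/k)$ on epoch $k$.

\smallskip
\emph{Step 3: the limit has no imaginary eigenvalue.} Let $P(K)=\prod_{a,b}(\mu_a+\mu_b)$, where the $\mu_a$ are the eigenvalues of $\mathcal A(\theta^*,K)$. This is a polynomial in $K$, and $P(K^*)\ne0$. It vanishes if an eigenvalue lies on the imaginary axis. For each of the countably many level vectors $(\ell_1,\dots,\ell_M)$, the tuple $(K_i^{\ell_i})_i$ has a density. So, almost surely, $P$ is nonzero at all these tuples, including $K^\infty$.

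\smallskip
\emph{Step 4: the limit has no eigenvalue in the right half-plane.} This is the purpose of $\kappa$; the idea is that noise excludes unstable limits, as in \cite{pemantle}. Condition on $\sigma$ and on the candidates. Fix an integer $b$ and a level vector whose gain $K$ gives $\mathcal A(\theta^*,K)$ an eigenvalue with positive real part.

By stabilizability (Theorem \ref{thm:nom}) and compactness, there are $a>0$ and a neighborhood $\mathcal V$ of $\theta^*$ with the following property. For each $\theta\in\mathcal V$, the matrix $\mathcal A(\theta,K)$ has an eigenvalue $\mu$ and a unit left eigenvector $h$ with
\[
{\rm Re}\,\mu\ge a,\qquad|\mu|\le1/a,\qquad|h\mathcal B|\ge a .
\]
Let $\mathcal E_k$ be the event that the levels equal the fixed vector throughout epoch $k$, that $\theta\in\mathcal V$ there, and that $|x_c(T_{k+1})|\le b$. On this event the loop is time-invariant during the epoch, with a value of $\theta$ determined by the past. Thus $hx_c(T_{k+1})$ is a term that does not depend on $\kappa[k]$, plus
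\[
\frac1k\,e^{\mu(k^{11}-1)}\,\frac{e^\mu-1}{\mu}\,h\mathcal B\,\kappa[k].
\]
For large $k$, reversing the entry of $\kappa[k]$ that corresponds to the largest entry of $h\mathcal B$ changes this quantity by more than $2b$. At most one of the two sign choices can then lead to $\mathcal E_k$. So $\mathcal E_k$ has conditional probability at most $1/2$ given the past, and almost surely $\mathcal E_k$ fails infinitely often.

Take the union over $b$ and the level vectors. By Steps 1 and 2, $\mathcal A(\theta^*,K^\infty)$ almost surely has no eigenvalue with positive real part. By Step 3 it is Hurwitz, and Theorem \ref{thm:nom} completes the proof of (ii).

\smallskip
\emph{Step 5: tracking.} Since $T_k$ grows like $k^{12}$, the signals $\theta-\theta^*$, $p$, $W_m[p]$ and $\kappa$ are $O(t^{-1/12})$. After the last level change, $\tilde x_c=x_c-x_c^*$ therefore satisfies
\[
\dot{\tilde x}_c=\mathcal A(\theta^*,K^\infty)\tilde x_c+\mathcal D\begin{bmatrix}d\\v\end{bmatrix}+O(t^{-1/12}),
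\]
where $\mathcal D$ is the input matrix of $(d,v)$ in the limiting loop. The error $e$ is $C$ times the plant component of $\tilde x_c$, which proves (iii). \pfend

\begin{remark}\rm
The disturbance and the noise need not be small or have zero mean. They may even be sinusoids at the dither frequencies. The reference needs no excitation property, and the dither vanishes although the disturbances may persist. We have not optimized the exponent $1/12$ or the order $q$; the constructions of \cite{cm} give much smaller stabilizers.
\end{remark}

\subsection{Deterministic Control of Noise-Free Plants}

With exact measurements, one initial experiment can replace the dither.

\begin{theorem}\label{thm:det}
Let $d=0$ and $v=0$. There is a deterministic decentralized controller, using a common clock and the same prior knowledge as before, with the following property. For every plant of order at most $n$ satisfying (A1)--(A3), every initial state and every bounded $r$, the gains change finitely often, $x_c$ and $u$ are bounded, and $e(t)\to0$ exponentially.
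\end{theorem}

\pf We use \eqref{im} and \eqref{ctrl} with $\kappa=0$.

\emph{Experiment.} On $[0,M+1)$, set $\theta_i=0$, $\nu_i=\varepsilon_i$ and $\dot\xi_i=-\xi_i$. Let $\bar r_j$ be the unit step at time $j$.

No $\lambda_l$ is an eigenvalue of this loop. Indeed, for an eigenvector, \eqref{im} forces $Cx=0$, as in Lemma \ref{lem:virtual}. Then (A1) gives $x=0$ and $u=0$, so $g_0^\T\eta_i=0$ and $(S-gg_0^\T)\eta_i=\lambda_l\eta_i$. Hence $\eta_i=0$, and the remaining states, being stable, vanish too.

An input $\bar r=\alpha e^{\lambda_lt}$ thus has a response proportional to $e^{\lambda_lt}$. In this response \eqref{im} forces $\bar e=0$. By \eqref{XF}, the closed-loop transfer matrices from $\bar r$ to $u_i$ and $\omega_i$ take the values $F_i(\lambda_l)$ and $\Omega_i(\lambda_l)$ at $\lambda_l$.

Station $i$ can determine these transfer matrices. On $[0,1)$ it sees the free response, and on $[j,j+1)$ it sees in addition the first $j$ step responses. Each response is an exponential polynomial, and so is determined by its values on an interval. Successive subtraction yields all the step responses. By Lemma \ref{lem:match}, the station knows $\theta_i^*$ at time $M+1$.

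\emph{Tracking.} From then on, use $\theta_i=\theta_i^*$ and $\bar r=r$, and form $\bar e_i=y_i-y_{mi}$ with the original reference output. Fix in advance a list $(K_1^\ell,\dots,K_M^\ell)$, $\ell\ge1$, with $|K_i^\ell|\le\sqrt\ell$, in which every rational tuple appears infinitely often. Station $i$ uses $K_i^{\ell_i}$ and raises its level whenever $|(\varepsilon_i,\xi_i)(t)|<\ell_i!\,e^{-t/\ell_i}$ fails.

Stability is an open condition, so we may take $K^*$ rational. The signals $(\varepsilon_i,\xi_i)$ are linear functions of $\tilde x_c=x_c-x_c^*$, and
\[
\dot{\tilde x}_c=\mathcal A(\theta^*,K^*)\tilde x_c+\mathcal B\delta,\qquad
\delta_i=(K_i-K_i^*)\begin{bmatrix}\varepsilon_i\\\xi_i\end{bmatrix}.
\]
Take a large $\ell$ with $K^\ell=K^*$. Until some station passes level $\ell$, only stations at lower levels contribute to $\delta$. Thus $|\delta|\le c\sqrt\ell\,(\ell-1)!\,e^{-t/\ell}$. Once $1/\ell$ is below half the stability margin of $\mathcal A(\theta^*,K^*)$, this gives
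\[
|\tilde x_c(t)|\le c\,(1+\ell!/\sqrt\ell)\,e^{-t/\ell},
\]
with $c$ independent of $\ell$. For large $\ell$, no test at level $\ell$ can then fail. The estimate holds for all time, which proves the theorem. \pfend

The experiment relies on exact data and does not tolerate noise.

\section{Exact Solvability Condition for Decentralized MRAC}\label{sec:iff}

We now show that nonlinear or time-varying designs cannot weaken (A3). A \emph{Lipschitz decentralized controller} is a family of finite-dimensional systems
\begin{equation}\label{nl}
\dot\zeta_i=f_i(t,\zeta_i,z_i),\qquad u_i=h_i(t,\zeta_i,z_i),\qquad z_i=(w_i,E_ir),
\end{equation}
where $f_i,h_i$ are continuous, and Lipschitz in $(\zeta_i,z_i)$ on bounded sets uniformly in $t$. This class contains the usual smooth adaptive laws. It excludes sliding modes and gains that grow without bound, as in \cite{lt}.

\begin{theorem}\label{thm:iff}
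For a plant of order at most $n$ satisfying (A1) and (A2), the following are equivalent.
\begin{itemize}
\item[(a)] The local matching condition (A3) holds.
\item[(b)] The adaptive scheme of Theorem \ref{thm:main} converges almost surely to a controller as in (c).
\item[(c)] Some linear time-invariant decentralized controller is internally stabilizing and makes the transfer matrix from $r$ to $y$ equal to $W_m$.
\item[(d)] For $d=0$ and $v=0$, some controller \eqref{nl}, possibly designed with knowledge of the plant, has this property: from some initial state, every continuous $r$ with $\sup|r|\le1$ gives bounded $x,\zeta,u$ and $e(t)\to0$.
\end{itemize}
\end{theorem}

\pf Theorem \ref{thm:main} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c)$\Rightarrow$(d) is immediate. Assume (d), and suppose that (A3) fails for station $i$.

\smallskip
\emph{A reference change that the station sees too late.} The proper rational functions form a principal ideal domain whose nonzero ideals are generated by the powers of $1/s$. So $Z_i$ has a Smith form $Z_i=UDV$. Here $U,V$ are proper with proper inverses, and $D$ is zero except for diagonal entries $s^{-a_1},\dots,s^{-a_\varrho}$. Condition (A3) for station $i$ says that entry $j$ of $F_iV^{-1}$ is $O(s^{-a_j})$ at infinity for $j\le\varrho$, and is zero for $j>\varrho$. As this fails, some column $\psi$ of $V^{-1}$ satisfies
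\[
F_i\psi\sim\alpha s^{-a},\qquad Z_i\psi=O(s^{-a-1})\qquad(s\to\infty),
\]
with $\alpha\ne0$ and $a\ge0$. Let $\rho(t)$ be the inverse Laplace transform of $\psi/s^2$. It is continuous, $\rho(0)=0$, and
\begin{equation}\label{orders}
F_i[\rho](t)\sim\frac{\alpha\,t^{a+1}}{(a+1)!},\qquad Z_i[\rho](t)=O(t^{a+2})\qquad(t\downarrow0).
\end{equation}

\emph{A uniform gain bound.} Let $\mathcal R$ be the set of continuous references with $\sup|r|\le1$. Under locally uniform convergence it is a complete metric space, and solutions depend continuously on $r$ over finite intervals. The sets $\{r:\sup_t|(x,\zeta)(t)|\le b\}$, $b=1,2,\dots$, are closed and cover $\mathcal R$. By Baire's theorem, one contains a nonempty open set $\mathcal U$.

Gronwall's inequality for \eqref{nl} now gives a constant $c$ with the following property. If $r,r'\in\mathcal U$ agree on $[0,T]$ and $0<\tau\le1$, then
\begin{equation}\label{gron}
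\Big|\int_T^{T+\tau}(u_i'-u_i)\,dt\Big|\le c\,\tau\sup_{[T,T+\tau]}|z_i'-z_i| ,
\end{equation}
where primes mark the solution for $r'$. By \eqref{orders}, we can fix $\tau$ so small that $|\rho|\le1$ on $[0,\tau]$ and
\[
\gamma:=\Big|\int_0^\tau F_i[\rho]\,dt\Big|-c\,\tau\sup_{[0,\tau]}|Z_i[\rho]|>0 .
\]

\emph{Convergence to the ideal trajectory.} For $r\in\mathcal R$, let $\tilde x=x-X[r]$ and $\tilde u=u-F[r]$. These are bounded, $\dot{\tilde x}=A\tilde x+B\tilde u$, and $C\tilde x\to0$. Any sequence of time shifts tending to infinity has a subsequence along which $\tilde x$ converges locally uniformly and $\tilde u$ converges weak-$*$. The limit is bounded on $\R$ and is annihilated by $R(d/dt)$ in the sense of distributions. It is therefore annihilated by the Hurwitz polynomial $\det R(d/dt)$, and so it is zero. Thus
\[
\Upsilon_r(t):=|\tilde x(t)|+\Big|\int_t^{t+\tau}\tilde u\Big|\to0 .
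\]
Given $\epsilon>0$, apply Baire's theorem in $\mathcal U$ to the relatively closed sets on which $\Upsilon_r(t)\le\epsilon$ for all $t\ge T_0$, where $T_0=1,2,\dots$. One of them contains a nonempty open set $\mathcal U'$.

\smallskip
\emph{The contradiction.} Choose $r\in\mathcal U'$ with compact support. Choose $T\ge T_0$ beyond this support, and so large that every element of $\mathcal R$ agreeing with $r$ on $[0,T]$ lies in $\mathcal U'$. Let $r'$ equal $r$ on $[0,T]$, equal $\rho(t-T)$ on $[T,T+\tau]$, and be constant afterwards. On $[T,T+\tau]$,
\[
u_i'-u_i=F_i[\rho](t-T)+\tilde u_i'-\tilde u_i,\qquad
z_i'-z_i=Z_i[\rho](t-T)+\begin{bmatrix}H_i(\tilde x'-\tilde x)\\0\end{bmatrix}.
\]
Substitution in \eqref{gron} gives $\gamma\le2\epsilon(1+c\|H_i\|)$, which is false for small $\epsilon$. \pfend

Thus knowledge of the plant does not enlarge the set of information patterns for which Lipschitz controllers can track.

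\begin{remark}\rm
A controller that operates several actuators and measures their paired outputs can be split into scalar stations with the same data. The results therefore cover block-decentralized control and, with a single block, centralized MRAC.
\end{remark}

\section{Minimal-Information Decentralized MRAC}\label{sec:min}

In this section (A1) and (A2) hold, and \emph{solvable} refers to the equivalent properties in Theorem \ref{thm:iff}.

\subsection{One Measured Signal per Actuator}

\begin{proposition}\label{prop:one}
If every station receives all references, the problem is solvable with station $i$ measuring only $y_i$, for any pairing of inputs and outputs.
\end{proposition}

\pf Take $Q_i=[\,0,\ F_i\,]$. Assumptions (A1) and (A2) are unchanged by a permutation of the inputs. \pfend

This answers the question of \cite{st} with the adaptive law included in the count. One signal is also the least that works for all plants, since an actuator that measures nothing cannot stabilize a decoupled unstable channel.

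\subsection{Which References Must Be Shared}

\begin{proposition}\label{prop:refs}
Let $W_m$ be diagonal and nonsingular, and let $n_{0i}=0$ for all $i$. The problem is solvable if and only if $j\in\mathcal N_i$ whenever $(G^{-1})_{ij}\ne0$.
\end{proposition}

\pf The proper combinations of the rows of $Z_i$ are exactly the proper rows that vanish outside $\mathcal N_i$. Also, $F_{ij}=(G^{-1})_{ij}(W_m)_{jj}$. \pfend

For a network $a_i(s)[y_i]=b_i(s)[u_i]+\sum_{j\ne i}h_{ij}(s)[y_j]$ with $b_i\ne0$, we have $(G^{-1})_{ij}=-h_{ij}/b_i$ for $j\ne i$. Each station then needs exactly its own reference and those of the subsystems that act on it directly. If all references are private, the problem is solvable only for diagonal $G$. So, in this setting, no Lipschitz adaptive law can dispense with the kind of reference sharing used in \cite{no,mg}.

\subsection{Partial-State Signals in Place of References}

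Let $\mathcal J$ be the complement of $\mathcal N_i$. A subscript $\mathcal J$ selects the corresponding columns.

\begin{proposition}\label{prop:sensors}
Let $W_m$ be diagonal and $F(\infty)$ nonsingular, so that $W_m^{-1}$ is a diagonal interactor up to scaling. Suppose that $F_{i\mathcal J}\ne0$.
\begin{itemize}
\item[(i)] If $F_{i\mathcal J}(\infty)\ne0$, no partial-state signal makes (A3) hold for station $i$.
\item[(ii)] If $F_{i\mathcal J}(\infty)=0$, then for almost every $C_{0i}$ with $n_{0i}$ rows, (A3) holds for station $i$ if and only if $n_{0i}+|\mathcal N_i|\ge M$.
\end{itemize}
\end{proposition}

\pf We have $C_iX_{\mathcal J}=0$, and the rows of $E_i$ can match any proper entries in the columns $\mathcal N_i$. So (A3) for station $i$ is equivalent to
\begin{equation}\label{Y}
F_{i\mathcal J}=Y\,C_{0i}X_{\mathcal J}\quad\text{for some proper row }Y.
\end{equation}
Since $X$ is strictly proper, (i) follows.

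For (ii), note that $sX_{\mathcal J}\to BF_{\mathcal J}(\infty)$ as $s\to\infty$, and that this limit has full column rank. If $n_{0i}\ge|\mathcal J|$, then for almost every $C_{0i}$ the matrix $sC_{0i}X_{\mathcal J}$ has a proper left inverse $Y_0$. The row $Y=sF_{i\mathcal J}Y_0$ is proper and solves \eqref{Y}.

If $n_{0i}<|\mathcal J|$, choose a real $s_0>0$ at which $X_{\mathcal J}$ has full column rank and $F_{i\mathcal J}\ne0$. For almost every $C_{0i}$, the row $F_{i\mathcal J}(s_0)$ and the rows of $C_{0i}X_{\mathcal J}(s_0)$ are linearly independent. The corresponding rational rows are then independent, so \eqref{Y} has no solution. \pfend

In case (ii), one generic partial-state sensor replaces exactly one reference.

\section{Illustrative Examples}\label{sec:ex}

The following examples are worked analytically.

\medskip
\textbf{No station acts on its own output.} Let $M\ge2$ and $\dot y_i=a_iy_i+b_iu_{i+1}$, with indices modulo $M$ and unknown $a_i$ and $b_i\ne0$. Every diagonal entry of $G$ is zero. For $W_m=I/(s+1)$, the ideal input is
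\[
u_{i+1}=\frac{s-a_i}{b_i(s+1)}[r_i].
\]
By Proposition \ref{prop:refs}, station $i+1$ needs only $y_{i+1}$, $r_{i+1}$ and $r_i$. It learns the inverse of a subsystem whose output it never measures.

\medskip
\textbf{No channel is minimum phase.} For an unknown monic quadratic $a(s)$ that has no root in $\{1,2,3,4\}$, let
\[
G(s)=\frac1{a(s)}\begin{bmatrix}s-1&s-2\\s-3&s-4\end{bmatrix}.
\]
The polynomial matrix has determinant $-2$, so the fourth-order minimal realization satisfies (A1). Assumption (A2) holds for $W_m=I/(s+1)^3$. Each of the four entries has an unstable zero, so no pairing gives a local loop to which scalar MRAC applies. Moreover, $\lim_{s\to\infty}sG(s)$ is singular. Proposition \ref{prop:one} nevertheless gives exact tracking with one measurement per station and shared references.

\medskip
\textbf{A sensor replaces a reference.} Let
\[
\dot x_1=x_2+u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_2-x_3,\qquad y=(x_1,x_2),
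\]
with $W_m=I/(s+1)$ and private references. Then $F_1=[\,s,\,-1\,]/(s+1)$ and $F_2=[\,0,\,s\,]/(s+1)$. Without a further sensor, the problem is not solvable. Give station 1 the scalar signal $x_2-2x_3=\frac{s-1}{s+1}[y_2]$. Now \eqref{Y} holds with $Y=-\frac{s+1}{s-1}$, and the problem is solvable. This $Y$ is unstable, which shows why (A3) asks only for properness. The error feedback stabilizes the loop.

\section{Conclusions}

For square minimum-phase plants of bounded order and compatible relative degree, the local matching condition (A3) decides whether Lipschitz decentralized controllers can track all bounded references. Whenever it holds, the stations can learn a stabilizing and exactly matching controller without exchanging measurements, inputs or estimates. They do so almost surely under bounded disturbances and noise that are independent of their random draws, and deterministically when there are none. With shared references, one measured scalar per actuator suffices for both feedback and adaptation.

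Both adaptive designs use a common clock and a probing signal, and neither comes with a transient bound. Whether a time-invariant law without probing can cover the same class of plants remains open.

\end{document}
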